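\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,graphicx}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ea}{\varepsilon_{\mathrm a}}
\newcommand{\et}{\varepsilon_{\mathrm t}}
\newcommand{\ka}{k_{\mathrm a}}
\newcommand{\kt}{k_{\mathrm t}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{rmk}[theorem]{Remark}

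\title{Error bounds for equispaced Fourier Gaussian process regression that do not grow with the number of data points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error in a Gaussian process posterior mean computed from $N$ observations with noise variance $\sigma^2$, when the kernel is replaced by a rank-$M$ approximation with uniform error $\eps$ and the linear system is solved to relative residual $\rho$. With $\kappa=N/\sigma^2$, Greengard, Rachh and Barnett bounded the error at a new target by $\bigO(\kappa^2\eps+\kappa\rho)$. We improve this to $\bigO(\kappa^{3/2}\eps+\kappa\rho)$, and show that this order is optimal for arbitrary data. We then show that for data drawn from the model, or from a function in the kernel's native space plus noise, the dependence on $N$ disappears. For their equispaced Fourier method with a squared-exponential or Mat\'ern kernel, the root mean square error at the data points is $\bigO(\sqrt\eps+M^{1/4}\sqrt\rho)$, uniformly in $N$, $\sigma$ and the location of the points. Bounds independent of $N$ also hold at new targets when the points are sampled independently from any distribution. Finally, for Mat\'ern kernels and well-spread points, we find the exact order of the discretization error.
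\end{abstract}

\section{Introduction}

Gaussian process (GP) regression is a standard way to reconstruct a function from scattered noisy measurements \cite{rw}. Given points $x_1,\dots,x_N$ in $D:=[0,1]^d$, data $\y\in\R^N$, a covariance kernel $k$ and a noise variance $\sigma^2>0$, the posterior mean is
\begin{equation}\label{mu}
\mu(x)=\sum_{n=1}^N\alpha_nk(x,x_n),\qquad (K+\sigma^2I)\bal=\y,\qquad K_{nl}:=k(x_n,x_l).
\end{equation}
When $N$ is large one often replaces $k$ by $\tilde k(x,x')=\sum_{j=1}^M\phi_j(x)\overline{\phi_j(x')}$. With $\Phi_{nj}:=\phi_j(x_n)$, one computes $\hat\mu=\sum_j\hat\beta_j\phi_j$ from an approximate solution of the ``weight space'' system,
\begin{equation}\label{resid}
\|(\Phi^*\Phi+\sigma^2I)\hat\bbe-\Phi^*\y\|\le\rho\,\|\Phi^*\y\|.
\end{equation}
The equispaced Fourier (EFGP) method of Greengard, Rachh and Barnett \cite{efgp} applies to translation-invariant kernels $k(x-x')$. It uses the $M=(2m+1)^d$ functions
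\begin{equation}\label{basis}
\phi_j(x)=\sqrt{h^d\hat k(hj)}\,e^{2\pi ih\inner{j}{x}},\qquad j\in J_m:=\{-m,\dots,m\}^d,
\end{equation}
where $\hat k(\xi)=\int k(x)e^{-2\pi i\inner{\xi}{x}}dx$ and $0<h\le1$, and finds $\hat\bbe$ by conjugate gradients (CG). It has been run with $N=10^9$.

How far is $\hat\mu$ from $\mu$? Write $\kappa:=N/\sigma^2$ and $\|\bv\|_N:=\|\bv\|/\sqrt N$. For a function, $\|\cdot\|_N$ refers to its values at the data points. The main theorem of \cite{efgp} states that if $|k|\le1$ and $|\tilde k-k|\le\eps$, then for $x\in D$,
\begin{equation}\label{old}
\frac{\|\hat\mu-\mu\|_N}{\|\y\|_N}\le\kappa(\eps+\rho+\eps\rho),\qquad
\frac{|\hat\mu(x)-\mu(x)|}{\|\y\|_N}\le\kappa^2\eps+\kappa(\eps+\rho+\eps\rho).
\end{equation}
In the largest experiments of \cite{efgp} one has $\kappa=10^{11}$, so these bounds say nothing. Yet the measured errors are near $10^{-3}$, change little with $N$, and are about the same at new targets as at the data points. Sharper estimates are posed there as an open problem. Table~\ref{t:comp} lists those proved here.

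\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\linewidth}{!}{
\begin{tabular}{l|l|l|c|c}
result & data & points & error at data points & error at new targets\\
\hline
\cite{efgp,anal} & any & any & $\kappa\eps+\kappa\rho$ & $\kappa^2\eps+\kappa\rho$\\
\hline
Theorem~\ref{t:worst} & any & any & $\kappa\eps+\kappa^{1/2}\rho$ & $\kappa^{3/2}\eps+\kappa\rho$\\
Theorem~\ref{t:worst} & any & iid & $\kappa\eps+\kappa^{1/2}\rho$ & $L\,(\kappa\eps+\kappa^{1/2}\rho)\ ^\dagger$\\
\hline
Theorem~\ref{t:main} & obeys \eqref{data} & any; iid for targets & $\sqrt\eps+M^{1/4}\sqrt\rho$ & $L\,(\sqrt\eps+M^{1/4}\sqrt\rho)\ ^\dagger$\\
\hline
Theorem~\ref{t:matern} & any & regular & $\kappa F^{-2\nu-d}$ & $\kappa F^{-2\nu-d/2}$\\
Theorem~\ref{t:matern} & GP model & regular & $\min(F^{-\nu},\kappa^{1/2}F^{-2\nu-d/2})$ & the same$\ ^\dagger$
\end{tabular}}
\caption{Orders of bounds on the EFGP posterior mean error. A dagger marks a root mean square over targets; the other entries of the last column are pointwise. The factor $L$ in \eqref{L} does not depend on $N$. The fourth row is for squared-exponential or Mat\'ern kernels. The last two are for the Mat\'ern-$\nu$ kernel with $F=hm$ and $\rho=0$, under the conditions of that theorem.}
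\label{t:comp}
\end{table}

\subsection{Prior work on the error of approximate GP regression}

The closest results are \eqref{old} and its restatement in \cite{anal}, where $\eps$ is bounded for the squared-exponential (SE) and Mat\'ern kernels. Similar kernel estimates for a sine basis are given in \cite{zhuli}. The order $\kappa^2\eps$ goes back to Cortes, Mohri and Talwalkar \cite{cmt}; see also \cite{ss}. Posterior mean bounds for structured kernel interpolation likewise grow as a power of $N$ \cite{ski}. K\"ohler and Christmann \cite{kc} obtain the order $\kappa(\eps+\sqrt\eps)$ for Lipschitz losses, a class that excludes least squares. Bounds through the Kullback--Leibler divergence \cite{burt,ddp} involve quantities such as $\tr(K-\Phi\Phi^*)/\sigma^2$, which are proportional to $N$ for a fixed approximation.

A second line of work compares the approximate predictor with the function that generated the data, and finds ranks that preserve the statistical rate \cite{bach,rr,say}. The statistical risk of CG iterates for ridge regression is studied in \cite{hrs}. Our subject is the distance to the exact posterior mean at given tolerances $\eps$ and $\rho$. We are not aware of an earlier bound on this distance for EFGP that is uniform in $N$.

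\subsection{Our contribution}

We first determine, up to absolute constants, the best bounds possible under the hypotheses of \eqref{old} (Theorem~\ref{t:worst} and Proposition~\ref{p:sharp}). Two of the terms in \eqref{old} can be reduced by a factor $\sqrt\kappa$, and no more.

Our main result, Theorem~\ref{t:main}, removes $\kappa$ under a second moment condition on $\y$. The condition holds in the GP model, and also for a fixed function in the native space of $k$ observed with uncorrelated noise. At the data points nothing is assumed about the $x_n$. The theorem covers every low-rank approximation and includes the effect of stopping CG early. Its proof rests on dominating the indefinite kernel $\tilde k-k$ by a positive kernel with small diagonal. We show that for EFGP this costs at most a factor $3^d$.

Lastly, Theorem~\ref{t:matern} gives matching upper and lower bounds for Mat\'ern kernels and well-spread points. They show that $\sqrt\eps$ in the main theorem cannot be improved. They also show that the exponent $2\nu+d/2$, used heuristically in \cite{efgp,anal} to choose $m$, is the true order of convergence of the posterior mean in the maximum norm.

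\subsection{Outline of this paper}

Section~\ref{s:id} gives an error identity and relates new targets to data points. Section~\ref{s:worst} treats arbitrary data, and Section~\ref{s:rand} random data. Section~\ref{s:matern} contains the Mat\'ern rates, and Section~\ref{s:conc} lists some remaining questions.

\section{An error identity and extrapolation to new targets}\label{s:id}

Throughout, $k$ is a real continuous positive semidefinite kernel on $D$ with $k(x,x)\le1$, the $\phi_j$ are continuous, $|\tilde k-k|\le\eps\le1$ on $D\times D$, and $\kappa\ge1$. The $\phi_j$ are arbitrary unless EFGP is named. Arithmetic is exact. We write $\preceq$ for the semidefinite order on Hermitian matrices and kernels, and $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ for the spectral and Frobenius norms.

Let $\phi(x)$ be the row vector $(\phi_1(x),\dots,\phi_M(x))$, let $\tilde K:=\Phi\Phi^*$, and put
\[
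A:=N^{-1}\Phi^*\Phi+\kappa^{-1}I,\qquad \bb:=N^{-1}\Phi^*\y,\qquad \tilde\bbe:=A^{-1}\bb,\qquad \tilde\mu:=\phi\tilde\bbe .
\]
Thus $\tilde\mu$ is the result of an exact solve, and $\br:=A\hat\bbe-\bb$ obeys $\|\br\|\le\rho\|\bb\|$. Since $\|\phi(x)\|^2\le1+\eps$, the singular value decomposition of $\Phi$ gives
\begin{equation}\label{svd}
\|A^{-1/2}\Phi^*\|\le\sqrt N,\qquad \|A^{-1}\Phi^*\|\le\tfrac12\sqrt{N\kappa},\qquad \|\bb\|\le\sqrt{1+\eps}\,\|\y\|_N.
\end{equation}

We describe the targets by a probability measure $Q$ on $D$, and write $\|\cdot\|_Q$ for the norm of $L^2(Q)$. Its \emph{extrapolation factor} is
\[
L_Q:=\max_{\bbe\ne0}\frac{\|\phi\bbe\|_Q}{\|\bbe\|_A},\qquad\text{where}\quad
\|\bbe\|_A^2:=\bbe^*A\bbe=\|\phi\bbe\|_N^2+\kappa^{-1}\|\bbe\|^2 .
\]
We write $L_x$ when $Q$ is the point mass at $x$. Clearly $L_Q\le\sqrt{\kappa(1+\eps)}$ for every $Q$, and $L_Q\le1$ when $Q$ is the empirical measure of the data points.

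\begin{lem}[Error identity]\label{l:id}
For $\bv\in\C^N$ let $S\bv$ be the function $N^{-1}\phi A^{-1}\Phi^*\bv$. Then $\|S\bv\|_Q\le L_Q\|\bv\|_N$. Moreover, if $z:=\sum_n\alpha_n(\tilde k-k)(\cdot,x_n)$ and $\bz:=(\tilde K-K)\bal$, then
\begin{equation}\label{id}
\tilde\mu-\mu=z-S\bz .
\end{equation}
\end{lem}
\begin{proof}
The first bound in \eqref{svd} gives $\|N^{-1}A^{-1}\Phi^*\bv\|_A\le\|\bv\|_N$, which proves the first claim. Now apply $S$ to $(\tilde K+\sigma^2I)\bal=\y+\bz$. Since $\Phi^*(\tilde K+\sigma^2I)=NA\Phi^*$, the left side becomes $\phi\Phi^*\bal=\mu+z$. The right side becomes $\tilde\mu+S\bz$.
\end{proof}

For random points the extrapolation factor does not grow with $N$. Both arguments below are known; the second is a translation argument used for exponential sums in \cite{be}.

\begin{pro}[Extrapolation factors]\label{p:L}
i) Let $x_1,\dots,x_N$ be iid from any distribution $P$ on $D$, and let $0<\delta<1$. With probability at least $1-\delta$,
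\begin{equation}\label{L}
L_P\le L:=\max\bigl\{\sqrt2,\;4\sigma^{-1}\sqrt{\log(M/\delta)}\bigr\}.
\end{equation}
ii) For EFGP, if $Q$ dominates $p_0>0$ times Lebesgue measure on a cube $x+[-t,t]^d\subset D$, then $L_x^2\le L_Q^2\,M/(p_0t^d)$.
\end{pro}
\begin{proof}
i) The matrix Chernoff bound \cite[Thm.~1.1]{tropp} implies the following. If independent positive semidefinite $M\times M$ matrices have norms at most $u$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability $Me^{-1/(8u)}$.

Let $\Sigma:=\int\phi^*\phi\,dP$, $t:=16\log(M/\delta)/N$ and $W:=(\Sigma+tI)^{-1/2}$. Apply the bound with $u=2/(Nt)$ to the matrices $N^{-1}W\phi(x_n)^*\phi(x_n)W$, together with the constant matrix $tW^2$ cut into sufficiently many equal parts. With probability at least $1-\delta$ we get $\Sigma\preceq2N^{-1}\Phi^*\Phi+tI\preceq\max(2,\kappa t)A$, which is \eqref{L}.

ii) Let $V$ be the span of the $\phi_j$, and let $\{e_i\}$ be a basis of $V$ that is orthonormal on $\Omega=[0,t]^d$. Since $\sum_i|e_i|^2$ has integral at most $M$, it is at most $Mt^{-d}$ at some $x'\in \Omega$. Hence $|f(x')|^2\le Mt^{-d}\int_\Omega|f|^2$ for all $f\in V$. As $V$ is translation invariant, the same holds with $x'$ and $\Omega$ replaced by $x$ and $x-x'+\Omega\subset x+[-t,t]^d$.
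\end{proof}

\section{Error analysis for arbitrary data}\label{s:worst}

In this section we keep the hypotheses of \eqref{old}. The vector $\hat\bbe$ may come from any solver.

\begin{theorem}[Worst-case stability]\label{t:worst}
Let $\y\ne0$, let $\hat\bbe$ satisfy \eqref{resid}, and put $\kappa':=\kappa(1+\eps)$. Then for every $x\in D$ and every $Q$,
\begin{align}
\|\hat\mu-\mu\|_N/\|\y\|_N&\le\min(1,\kappa\eps)+\tfrac12\sqrt{\kappa'}\,\rho,\label{w1}\\
|\hat\mu(x)-\mu(x)|/\|\y\|_N&\le\min\bigl\{\sqrt{\kappa'},\,(1+\tfrac12\sqrt{\kappa'})\kappa\eps\bigr\}+\kappa'\rho,\label{w2}\\
\|\hat\mu-\mu\|_Q/\|\y\|_N&\le(1+L_Q)\kappa\eps+L_Q\sqrt{\kappa'}\,\rho.\label{w3}
\end{align}
\end{theorem}
\begin{proof}
Scale so that $\|\y\|_N=1$. We have $\hat\mu-\tilde\mu=\phi A^{-1}\br$ with $\|\br\|\le\sqrt{1+\eps}\,\rho$. By \eqref{svd}, $\|\Phi A^{-1}\br\|_N\le\frac12\sqrt\kappa\|\br\|$. Also $\|A^{-1}\br\|_A\le\sqrt\kappa\|\br\|$ and $L_x\le\sqrt{\kappa'}$. These give the three terms containing $\rho$.

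Next, $|z|\le\eps\sqrt N\|\bal\|\le\kappa\eps$ on $D$, so Lemma~\ref{l:id} gives \eqref{w3}. At the data points, $\y$ is mapped to $\mu$ and $\tilde\mu$ by
\begin{equation}\label{H}
H:=K(K+\sigma^2I)^{-1},\qquad\tilde H:=\tilde K(\tilde K+\sigma^2I)^{-1}=N^{-1}\Phi A^{-1}\Phi^*.
\end{equation}
Both lie between $0$ and $I$. The error vector equals both $(\tilde H-H)\y$ and $(I-\tilde H)\bz$, which gives \eqref{w1}.

Finally, \eqref{svd} gives $|S\bv(x)|\le\frac12\sqrt{\kappa'}\|\bv\|_N$. Taking $\bv=\bz$ gives the second entry of the minimum in \eqref{w2}. Taking $\bv=\y$, and using $\mu(x)^2\le\bal\tran K\bal\le\kappa/4$, gives the first.
\end{proof}

For iid points, \eqref{w3} and \eqref{L} show that the root mean square error at new targets has the same order in $N$ as the bound at the data points. At a single target the extra factor $\sqrt\kappa$ in \eqref{w2} can occur, as we show next.

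\begin{pro}[Sharpness]\label{p:sharp}
Let $N$ be even, $\kappa\ge1$, $0\le\eps\le\frac12$ and $\rho\ge0$. There are two examples with $d=1$, $M=2$, translation-invariant kernels and $\|\y\|_N=1$ such that
\[
\|\hat\mu-\mu\|_N\ge T/48,\qquad|\hat\mu(1)-\mu(1)|\ge\sqrt\kappa\,T/48,
\]
with $T=\min(1,\kappa\eps)$ in the first and $T=\sqrt\kappa\,\rho$ in the second. Thus \eqref{w1} and \eqref{w2} are optimal up to absolute constants.
\end{pro}
\begin{proof}
Let $p:=\lceil\sqrt\kappa\rceil$ and $w:=1/(4p)$, and put half of the points at each of $\frac12\pm w$. For data $y_n=\pm1$ at these points and any translation-invariant kernel, \eqref{mu} gives
\begin{equation}\label{two}
\mu(\tfrac12+u)=\frac{k(u-w)-k(u+w)}{2(\lambda+\kappa^{-1})},\qquad\lambda:=\frac{k(0)-k(2w)}2 .
\end{equation}
Take $\tilde k(x)=\frac12\cos\pi x$ and $k(x)=\tilde k(x)+\eps\cos2\pi px$, and solve exactly. The values of $\lambda$ for the two kernels are $\tilde\lambda=\frac12\sin^2\pi w\le\kappa^{-1}$ and $\tilde\lambda+\eps$. At $u=\frac12$ both numerators equal $\sin\pi w\ge1/(4\sqrt\kappa)$. Now
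\[
\Gamma:=\frac1{\tilde\lambda+\kappa^{-1}}-\frac1{\tilde\lambda+\eps+\kappa^{-1}}\ge\frac{\kappa^2\eps}{2(2+\kappa\eps)}\ge\frac\kappa6\min(1,\kappa\eps).
\]
The error has size $\Gamma/\kappa$ at each data point and $\frac12\Gamma\sin\pi w$ at $x=1$, as required.

For the second example take $k=\tilde k$, $y_n=1$ and $\phi(\frac12+u)=2^{-1/2}(\cos\pi u,\sin\pi u)$. Then $A$ is diagonal, $A_{22}\le2/\kappa$ and $\|\bb\|\ge\frac12$. The admissible residual $\br=(0,\rho/2)\tran$ causes an error of at least $\kappa\rho|\sin\pi u|/6$ at $\frac12+u$.
\end{proof}

\begin{rmk}[EFGP attains the exponent $3/2$]
Keep the points and data of \eqref{two}, and let $k$ be a Mat\'ern kernel with $\nu>1$. As $h\to0$ with $hm=F$, the EFGP error $k-\tilde k$ tends to $2\int_F^\infty\hat k(\xi)\cos(2\pi\xi x)\,d\xi$. Its maximum $\eps$ is attained at $x=0$ and has order $F^{-2\nu}$. At each fixed $x\ne0$ it is $\bigO(F^{-2\nu-1})$, by integration by parts. So as $F\to\infty$, \eqref{two} gives
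\[
\frac{|\tilde\mu(1)-\mu(1)|}{\eps}\to\frac{k(\frac12-w)-k(\frac12+w)}{4(\lambda+\kappa^{-1})^2}.
\]
This is at least a constant times $\kappa^{3/2}$, because $k'<0$ on $[\frac14,\frac34]$, and $\lambda=\bigO(w^2)$ since $k\in C^2$.
\end{rmk}

\section{Error analysis for random data}\label{s:rand}

Proposition~\ref{p:sharp} shows that a bound free of $N$ needs some hypothesis on the data. We now regard the points as fixed, let $\y$ be random, and assume that for some $R>0$,
\begin{equation}\label{data}
\E[\y\y\tran]\preceq R^2(K+\sigma^2I).
\end{equation}
In the GP model, equality holds with $R=1$. Suppose instead that $y_n$ is $f(x_n)$ plus centered uncorrelated noise of variance at most $\sigma_0^2$, where $f$ lies in the native (reproducing kernel Hilbert) space $\mathcal H$ of $k$. Since $(\sum_nv_nf(x_n))^2\le\|f\|_{\mathcal H}^2\bv\tran K\bv$, condition \eqref{data} then holds with $R=\max(\|f\|_{\mathcal H},\sigma_0/\sigma)$.

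\subsection{Majorants of the kernel error}

A \emph{majorant} on a set $Z\subset D$ is a Hermitian kernel $g$ on $Z$ with
\[
-g\preceq\tilde k-k\preceq g .
\]
It is automatically positive semidefinite. We call $\eta$ a \emph{majorant bound} if every finite $Z\subset D$ has a majorant with $g(x,x)\le\eta$ on $Z$. This is a form of the classical Schur multiplier norm \cite{paulsen}.

For EFGP with the SE or Mat\'ern kernel, Poisson summation gives $\tilde k-k=\ka-\kt$, where
\[
\ka(x):=\sum_{n\in\Z^d\setminus\{0\}}k(x+n/h),\qquad
\kt(x):=h^d\sum_{j\notin J_m}\hat k(hj)e^{2\pi ih\inner jx}.
\]
The aliasing error $\ea:=\max_{[-1,1]^d}\ka$ and the truncation error $\et:=\kt(0)$ are bounded explicitly in \cite{anal}. As in \cite{efgp}, we take $\eps=\ea+\et$ for EFGP.

\begin{pro}[Majorant bounds]\label{p:maj}
i) For any rank-$M$ approximation, $\eta=(1+2\sqrt M)\eps$ is a majorant bound.

ii) For EFGP with the SE or Mat\'ern kernel, there is a majorant $g=\kt+g_{\mathrm a}$ on $D$ with $g_{\mathrm a}\succeq0$ and $g_{\mathrm a}(x,x)\le3^d\ea$. Thus $\eta=\et+3^d\ea\le3^d\eps$ is a majorant bound.
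\end{pro}
\begin{proof}
i) Let $E$ be the matrix of $k-\tilde k$ on $Z$. Let $p$ be a probability vector with positive entries, and $W:=\operatorname{diag}(\sqrt{p_i})$. The trace and the Frobenius norm of $WEW$ are at most $\eps$. It has at most $M$ negative eigenvalues, since $k\succeq0$ and $\tilde k$ has rank at most $M$. Their absolute values therefore sum to at most $\sqrt M\eps$, so the matrix absolute value obeys $\tr|WEW|\le\eta$. Hence $G:=W^{-1}|WEW|W^{-1}$ is a majorant with $\sum_ip_iG_{ii}\le\eta$.

The diagonals of all majorants form a closed convex set $\mathcal C\subset[0,\infty)^Z$, which is stable under increasing any coordinate. If $(\eta,\dots,\eta)\notin\mathcal C$, strict separation gives a probability vector $p$ with $\inf_{c\in\mathcal C}\inner pc>\eta$. This remains true after mixing $p$ with a small amount of the uniform vector, which contradicts the previous paragraph.

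ii) Consider first $G_\ell(x):=e^{-|x|^2/2\ell^2}$. Fix $n\ne0$, and let $v:=\sgn n\in\{-1,0,1\}^d$ and $u:=n/h-v$. Expanding the square gives
\[
G_\ell(x-x'+n/h)=G_\ell(u)\cdot G_\ell(x+v-x')\cdot e^{-\inner{u}{x+v-x'}/\ell^2}.
\]
The middle factor is the inner product of a unit vector depending on $x$ with one depending on $x'$, because $G_\ell$ is a positive kernel. For the last factor, note that $h\le1$ implies $\inner uv=\|u\|_1=\max_D\inner u\cdot-\min_D\inner u\cdot$. Therefore
\[
\inner u{x+v-x'}=\bigl(\inner ux-\min_D\inner u\cdot\bigr)+\bigl(\max_D\inner u\cdot-\inner u{x'}\bigr),
\]
and both brackets are nonnegative on $D$. So on $D\times D$ we may write $G_\ell(x-x'+n/h)=\inner{a(x)}{b(x')}$ in a real Hilbert space, with $\|a(x)\|^2,\|b(x')\|^2\le G_\ell(u)$.

The Mat\'ern kernel is a positive mixture of the $G_\ell$, as one sees by applying the identity $(1+q)^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t(1+q)}dt$ to its Fourier transform. For either kernel, taking direct sums over $n$ and integrals over $\ell$ gives $\ka(x-x')=\inner{a(x)}{b(x')}$ with
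\[
\|a(x)\|^2,\ \|b(x')\|^2\le\sum_{n\ne0}k(n/h-\sgn n)\le\sum_{v\in\{-1,0,1\}^d}\ka(-v)\le3^d\ea ,
\]
where we used $k\ge0$. Put $g_{\mathrm a}(x,x'):=\frac12\inner{a(x)}{a(x')}+\frac12\inner{b(x)}{b(x')}$. Since $\ka$ is even, $g_{\mathrm a}\pm\ka$ is the Gram kernel of $(a\pm b)/\sqrt2$. Finally $\kt\succeq0$, so $\kt+g_{\mathrm a}$ is a majorant.
\end{proof}

\subsection{Error due to kernel approximation}

A majorant lets us view the perturbation of the kernel as a perturbation of its features. Matrix square roots were used for a similar purpose in \cite{cmt}. Here we take them relative to $g$, which controls the perturbation at every point separately. Identity \eqref{normal} below is of a type familiar from least squares perturbation theory \cite{wedin}.

\begin{lem}[Kernel error for random data]\label{l:ker}
Assume \eqref{data}, and let $\eta$ be a majorant bound. Then for every $Q$,
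\begin{equation}\label{kerQ}
\bigl(\E\|\tilde\mu-\mu\|_Q^2\bigr)^{1/2}\le R\,(1+\sqrt2L_Q)\sqrt\eta .
\end{equation}
If a majorant $g$ on $\{x,x_1,\dots,x_N\}$ has $g(x,x)\le\eta$, and $G:=[g(x_n,x_l)]$ has $\|G\|\le N\gamma$, then also
\begin{equation}\label{kerx}
\bigl(\E|\tilde\mu(x)-\mu(x)|^2\bigr)^{1/2}\le R\,\bigl(\sqrt\eta+\sqrt{2\gamma}\,L_x\bigr).
\end{equation}
\end{lem}
\begin{proof}
Scale so that $R=1$. Both sides of \eqref{kerQ} are continuous under weak convergence of $Q$, so we may assume that $Q$ has finite support. Let $Z$ consist of this support and the data points. Let $K_Z,\tilde K_Z,G_Z$ be the matrices on $Z$ of $k$, $\tilde k$ and the majorant.

We first construct features. If $G_Z$ is invertible, set
\[
X:=(G_Z^{-1/2}K_ZG_Z^{-1/2})^{1/2},\qquad\tilde X:=(G_Z^{-1/2}\tilde K_ZG_Z^{-1/2})^{1/2}.
\]
Then $X^2\preceq\tilde X^2+I\preceq(\tilde X+I)^2$, so $X\preceq\tilde X+I$ by operator monotonicity of the square root. By symmetry, $\|\tilde X-X\|\le1$. The rows $\psi(x)$ of $G_Z^{1/2}X$ and $\tilde\psi(x)$ of $G_Z^{1/2}\tilde X$ have Gram kernels $k$ and $\tilde k$, and the Gram kernel of $\tilde\psi-\psi$ is $\preceq g$. If $G_Z$ is singular, apply this to $G_Z+tI$ and pass to a convergent subsequence as $t\to0$.

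Let $\Psi,\tilde\Psi$ have rows $\psi(x_n),\tilde\psi(x_n)$, and put $\Delta:=\tilde\Psi-\Psi$ and $B:=\tilde\Psi^*\tilde\Psi+\sigma^2I$. Then $\Delta\Delta^*\preceq G$. Because $\tilde\psi$ and $\phi$ have the same Gram kernel, $\tilde\psi=\phi U$ on $Z$ for a matrix with $\|U\|\le1$. Hence
\begin{equation}\label{transfer}
\|\tilde\psi w\|_Q^2\le L_Q^2\,w^*Bw/N\qquad\text{for every vector }w.
\end{equation}

Let $\theta:=\Psi^*\bal$, so that $\mu=\psi\theta$ and $\y=\Psi\theta+\sigma^2\bal$. The function $\tilde\mu$ depends only on $\tilde k$, so $\tilde\mu=\tilde\psi B^{-1}\tilde\Psi^*\y$ on $Z$. With $w:=B^{-1}\tilde\Psi^*\y-\theta$, substitution gives
\begin{equation}\label{normal}
\tilde\mu-\mu=(\tilde\psi-\psi)\theta+\tilde\psi w,\qquad Bw=-\tilde\Psi^*\Delta\theta+\sigma^2\Delta^*\bal .
\end{equation}
By \eqref{data}, $\E[\bal\bal^*]\preceq(K+\sigma^2I)^{-1}$, and therefore
\begin{equation}\label{cov}
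\E[\theta\theta^*]\preceq I,\qquad\sigma^2\,\E[\bal\bal^*]\preceq I .
\end{equation}
In particular, $(\tilde\psi-\psi)(x)\theta$ has mean square at most $g(x,x)\le\eta$. For any vector $v$, \eqref{normal} gives
\begin{equation}\label{pair}
v^*Bw=-(\tilde\Psi v)^*\Delta\theta+(\sigma v)^*\Delta^*(\sigma\bal),\qquad\text{where}\quad\|\tilde\Psi v\|^2+\|\sigma v\|^2=v^*Bv .
\end{equation}
Taking $v=w$ and using Cauchy--Schwarz, we find $w^*Bw\le\|\Delta\theta\|^2+\|\Delta^*\sigma\bal\|^2$. By \eqref{cov} the mean of this is at most $2\|\Delta\|_{\mathrm F}^2\le2\tr G\le2N\eta$. Together with \eqref{transfer}, this proves \eqref{kerQ}.

For \eqref{kerx} take $v:=B^{-1}\tilde\psi(x)^*$, which is not random. Then $\tilde\psi(x)w=v^*Bw$. By \eqref{pair} and \eqref{cov}, its root mean square is at most $\|\Delta\|(2v^*Bv)^{1/2}$. Here $\|\Delta\|^2\le N\gamma$. Since $\tilde\psi(x)v=v^*Bv$, inequality \eqref{transfer} gives $v^*Bv\le L_x^2/N$, which completes the proof.
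\end{proof}

\subsection{Error due to stopping conjugate gradients}

An arbitrary solver can place its residual where $A$ is smallest, as in Proposition~\ref{p:sharp}. For CG the damage is limited by how much of the true solution lies there. The proof uses an orthogonality device from the theory of CG for ill-posed problems, due to Nemirovskii; see \cite{hanke,hrs}.

\begin{lem}[CG error]\label{l:cg}
Let $\hat\bbe$ be any CG iterate for $A\bbe=\bb$ started from zero. For $t>0$ let $\Pi_t$ project onto the eigenvectors of $A$ with eigenvalue at most $t$. Then
\[
\|\hat\bbe-\tilde\bbe\|_A^2\le\|\Pi_t\tilde\bbe\|_A^2+\|\br\|^2/t .
\]
\end{lem}
\begin{proof}
Let $\omega$ be the measure with $\omega[0,t]=\|\Pi_t\tilde\bbe\|_A^2$ for all $t$. After $n$ steps, $\tilde\bbe-\hat\bbe=p(A)\tilde\bbe$, where $p$ minimizes $\int p^2d\omega$ among polynomials of degree at most $n$ with $p(0)=1$. The quantity to be bounded is $\int p^2d\omega$, which we may assume is positive, and $\|\br\|^2=\int\lambda p^2d\omega$.

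By minimality, $p$ is orthogonal to all polynomials of degree less than $n$ for the measure $\lambda\,d\omega(\lambda)$. It therefore has $n$ positive zeros. Let $\zeta$ be the smallest ($\zeta=\infty$ if $n=0$), so that $0\le p(\lambda)\le1-\lambda/\zeta$ on $[0,\zeta]$.

If $t\le\zeta$, split the integral at $t$, using $p^2\le1$ below $t$ and $p^2\le\lambda p^2/t$ above it. If $t>\zeta$, orthogonality to the polynomial $p/(\zeta-\lambda)$ gives
\[
\int p^2\,d\omega=\int\frac{\zeta\,p^2}{\zeta-\lambda}\,d\omega\le\omega[0,\zeta]\le\omega[0,t],
\]
since the second integrand is at most $1$ below $\zeta$ and nonpositive from $\zeta$ on.
\end{proof}

\subsection{Error analysis of the computed posterior mean}

We can now prove the main result. Order the $\phi_j$ by decreasing maximum modulus, and define
\begin{equation}\label{tau}
T_n:=\sum_{j>n}\max_D|\phi_j|^2,\qquad\tau:=\min_{1\le n\le M}\bigl(T_n+4\rho\sqrt n\bigr)\le4\rho\sqrt M .
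\end{equation}
For EFGP, $T_n$ is the sum of all but the $n$ largest of the weights $h^d\hat k(hj)$, $j\in J_m$.

\begin{theorem}[Stability of posterior means, uniformly in $N$]\label{t:main}
Let $\y$ satisfy \eqref{data} given the points, and let $\eta$ be a majorant bound. Let $\hat\bbe$ be a CG iterate started from zero that satisfies \eqref{resid}; the number of steps may depend on $\y$. Put
\[
\mathcal E:=R\,\bigl(\tfrac72\sqrt\eta+\sqrt\tau\bigr).
\]
i) For arbitrary points $x_1,\dots,x_N\in D$,
\begin{equation}\label{m1}
\bigl(\E\|\hat\mu-\mu\|_N^2\bigr)^{1/2}\le\mathcal E\qquad\text{(error at the data points).}
\end{equation}
ii) For arbitrary points and every $Q$,
\begin{equation}\label{m2}
\bigl(\E\|\hat\mu-\mu\|_Q^2\bigr)^{1/2}\le\max(1,L_Q)\,\mathcal E\qquad\text{(error at new targets).}
\end{equation}
iii) Let the points be iid from any $P$, and let $L$ be as in \eqref{L}. With probability at least $1-\delta$ over the points, $(\E\|\hat\mu-\mu\|_P^2)^{1/2}\le L\mathcal E$. On the same event, for EFGP,
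\[
\bigl(\E|\hat\mu(x)-\mu(x)|^2\bigr)^{1/2}\le L\sqrt{M/(p_0t^d)}\;\mathcal E
\]
whenever $P$ has density at least $p_0$ on $x+[-t,t]^d\subset D$.

One may choose $\eta$ so that
\begin{align*}
\mathcal E&\le R\,M^{1/4}\bigl(7\sqrt\eps+2\sqrt\rho\bigr)&&\text{for any rank-$M$ approximation,}\\
\mathcal E&\le R\,\bigl(\tfrac72\,3^{d/2}\sqrt\eps+2M^{1/4}\sqrt\rho\bigr)&&\text{for EFGP with the SE or Mat\'ern kernel.}
\end{align*}
\end{theorem}
\begin{proof}
Scale so that $R=1$. We first claim that
\begin{equation}\label{cgmean}
\E\|\hat\bbe-\tilde\bbe\|_A^2\le\eta+\tau .
\end{equation}
We may assume $\rho>0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\tilde K/N$, with orthonormal eigenvectors $u_i$. The singular value decomposition of $\Phi$ gives
\[
\|\Pi_t\tilde\bbe\|_A^2=\sum_{i:\ \lambda_i+\kappa^{-1}\le t}\frac{\lambda_i}{\lambda_i+\kappa^{-1}}\cdot\frac{|u_i^*\y|^2}N .
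\]
Let $G$ be the matrix of a majorant at the data points, with $\tr G\le N\eta$. Since $K\preceq\tilde K+G$, condition \eqref{data} gives $\E|u_i^*\y|^2/N\le\lambda_i+\kappa^{-1}+u_i^*Gu_i/N$. Hence for every $n$,
\[
\E\|\Pi_t\tilde\bbe\|_A^2\le\eta+\sum_{\lambda_i\le t}\lambda_i\le\eta+nt+\sum_{i>n}\lambda_i\le\eta+nt+T_n .
\]
The last step is the Eckart--Young theorem, applied to the approximation of $\Phi$ by its first $n$ columns. By \eqref{svd} and \eqref{data}, $\E\|\br\|^2\le\rho^2(1+\eps)(1+\kappa^{-1})\le4\rho^2$. Lemma~\ref{l:cg} holds for every iterate, so it applies at a random stopping step. Taking $t=2\rho/\sqrt n$ and minimizing over $n$ proves \eqref{cgmean}.

Now $\|\hat\mu-\tilde\mu\|_Q\le L_Q\|\hat\bbe-\tilde\bbe\|_A$. Combining \eqref{cgmean} with \eqref{kerQ},
\[
\bigl(\E\|\hat\mu-\mu\|_Q^2\bigr)^{1/2}\le\bigl(1+(1+\sqrt2)L_Q\bigr)\sqrt\eta+L_Q\sqrt\tau .
\]
Since $2+\sqrt2<\frac72$, this proves \eqref{m2}. Taking for $Q$ the empirical measure gives \eqref{m1}. Part iii) follows from Proposition~\ref{p:L}, and the bounds on $\mathcal E$ from Proposition~\ref{p:maj} and \eqref{tau}.
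\end{proof}

Thus $h$, $m$ and $\rho$ can be chosen from the desired accuracy and $R$, without knowing $N$. To illustrate the sizes, take $\eta=10^{-5}$, $\rho=10^{-7}$, $M=693^2$ and $\kappa=10^{11}$, which are roughly the values in the most accurate billion-point run of \cite{efgp}. Then \eqref{m1} is below $0.03R$, while the first bound in \eqref{old} exceeds $10^4$.

The factor $\sqrt M$ in the pointwise bound of iii) is only a power of $\log(1/\eps)$ for the SE kernel. For Mat\'ern kernels it is large, and the next section removes its algebraic growth from the discretization error.

\section{Exact rates for the Mat\'ern kernel}\label{s:matern}

Let $k$ be the Mat\'ern kernel with smoothness $\nu\ge\frac12$ and length scale $\ell$, and put $s:=\nu+d/2$. Call the points \emph{$(C_0,r_0)$-regular} if every closed axis-parallel cube in $D$ of side $t\in[r_0,1]$ contains between $Nt^d/C_0$ and $C_0Nt^d$ of them. Grids are regular with $r_0$ of order $N^{-1/d}$. Points that are iid from a density bounded above and below are regular with $r_0$ of order $(\log N/N)^{1/d}$, with probability at least $1-1/N$; this follows from Chernoff's inequality on a grid of cells.

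In this section $c$, $C$ and the constants implied by $\asymp$ depend only on $d,\nu,\ell,C_0$. We use the standard facts that $k$ is positive and decays exponentially, that $\hat k(\xi)\asymp(1+|\xi|)^{-2s}$, and that the native space of $k$ is the Sobolev space $H^s(\R^d)$ with an equivalent norm.

\begin{theorem}[Mat\'ern discretization error]\label{t:matern}
There are constants $c_0,F_0>0$ with the following property. Let the points be $(C_0,r_0)$-regular, and let EFGP be run with bandwidth $F:=hm$, where
\[
F_0\le F\le c_0/r_0,\qquad\kappa\le(c_0/r_0)^{2s},\qquad\ea\le F^{-2s}.
\]
i) If $\kappa\le F^{2s}$, then
\begin{equation}\label{r1}
\max_{\y\ne0}\frac{\|\tilde\mu-\mu\|_N}{\|\y\|_N}\asymp\kappa F^{-2\nu-d},\qquad
\max_{\y\ne0}\,\max_{x\in D}\frac{|\tilde\mu(x)-\mu(x)|}{\|\y\|_N}\asymp\kappa F^{-2\nu-d/2}.
\end{equation}
The first upper bound also holds for the error in $L^2(D)$.

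ii) If $\y$ follows the GP model and $\kappa\le e^F$, then
\begin{equation}\label{r2}
\bigl(\E\|\tilde\mu-\mu\|_N^2\bigr)^{1/2}\asymp\min\bigl(F^{-\nu},\,\sqrt\kappa\,F^{-2\nu-d/2}\bigr).
\end{equation}
The upper bound does not need $\kappa\le e^F$, and also holds in $L^2(D)$. It holds at each single $x\in D$ if $\kappa\le F^{2s}$, and otherwise at each interior $x$ with an extra factor $(h\operatorname{dist}(x,\partial D))^{-d/2}$.

iii) The lower bounds in \eqref{r1} and \eqref{r2} hold for every approximation to $\mu$ whose values at the data points are given by a real matrix of rank at most $F^d$ applied to $\y$.
\end{theorem}

For fixed $\sigma$ and grid or iid points, the condition $\kappa\le(c_0/r_0)^{2s}$ holds for all large $N$. The condition on $\ea$ holds once $1/h\ge1+C\log F$. The proof uses three estimates, in which $G$ is the matrix at the data points of the majorant from Proposition~\ref{p:maj}\,ii).

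\begin{lem}[Estimates for regular points]\label{l:reg}
Under the hypotheses of Theorem~\ref{t:matern}, with $c_0$ small enough:

a) $\eta=\et+3^d\ea\le CF^{-2\nu}$, and $\|G\|\le N\gamma$ with $\gamma=CF^{-2s}$;

b) $L_x^2\le C\kappa^{d/2s}$ for all $x\in D$, and $L_Q\le C$ when $Q$ is Lebesgue measure on $D$;

c) for each positive integer $p\le1/(2r_0)$, at least $p^d$ eigenvalues of $K/N$ are at least $cp^{-2s}$.
\end{lem}
\begin{proof}
a) For $j\notin J_m$ we have $|hj|\ge F$, so $\hat k(hj)\le CF^{-2s}\hat k(hj/F)$. Poisson summation for $k(F\,\cdot)$ then gives
\[
\kt(x-x')\preceq CF^{-2\nu}\sum_{n\in\Z^d}k\bigl(F(x-x'+n/h)\bigr).
\]
Setting $x=x'$ shows that $\et\le CF^{-2\nu}$. Any cube of side $1/F$ contains at most $3^dC_0NF^{-d}$ of the points $x_l+n/h$. By the decay of $k$, the matrix of the sum above at the data points has row sums, and hence norm, at most $CNF^{-d}$. The matrix of $g_{\mathrm a}$ has norm at most its trace, which is at most $3^dNF^{-2s}$.

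b) Divide $D$ into $p^d$ equal cubes, with $p:=\lceil\kappa^{1/2s}\rceil$, and let $\Omega$ be one of them. For $f\in H^s(\Omega)$, the Bramble--Hilbert lemma (see \cite{ds} for fractional $s$), the Sobolev embedding and scaling give a polynomial $q$ of degree less than $s$ with $\max_\Omega|f-q|\le Cp^{-\nu}|f|_{H^s(\Omega)}$. By Markov's inequality for polynomials, $|q|\ge\frac12\max_\Omega|q|$ on a subcube of side $c/p$. For small $c_0$ this side is at least $r_0$, so the subcube contains at least $cNp^{-d}$ data points. Averaging over them, and using $p^{-2\nu}\le p^d/\kappa$, we obtain
\begin{equation}\label{samp}
\max_\Omega|f|^2\le Cp^d\Bigl(\frac1N\sum_{x_n\in\Omega}|f(x_n)|^2+\kappa^{-1}|f|_{H^s(\Omega)}^2\Bigr).
\end{equation}
For $f=\phi\bbe$ and integer $n\ge0$, Parseval's identity on the period cell $[0,1/h]^d\supset D$ gives
\[
\|f\|_{H^n(D)}^2\le C\sum_j(1+|hj|)^{2n}\hat k(hj)|\beta_j|^2 .
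\]
By interpolation this holds with $n=s$, so $\|f\|_{H^s(D)}\le C\|\bbe\|$, uniformly in $h$. Now \eqref{samp} gives $L_x^2\le Cp^d$. Multiplying \eqref{samp} by $p^{-d}$ and summing over $\Omega$ gives $\|f\|_{L^2(D)}\le C\|\bbe\|_A$.

c) Divide $D$ into $p^d$ equal cubes. In the $i$th, place a rescaled copy $\chi_i$ of a fixed smooth bump, supported in the cube and equal to $1$ on the concentric cube of half the side. For $f=\sum_ia_i\chi_i$, regularity gives $\|f\|_N^2\ge cp^{-d}\|a\|^2$. Also $\|f\|_{H^n(\R^d)}^2\le Cp^{2n-d}\|a\|^2$ for integer $n$, since the supports are disjoint, and hence for $n=s$ by interpolation. The sampling map $T:\mathcal H\to\R^N$ satisfies $TT^*=K$, so the claim follows from the min-max principle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:matern}]
We start with the upper bounds. For Hermitian matrices, $-G\preceq E\preceq G$ implies $|u^*Ev|^2\le(u^*Gu)(v^*Gv)$. Applying this to the majorant on the data points together with $x$, and using Lemma~\ref{l:reg}\,a), gives
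\[
|z(x)|\le\sqrt{N\eta\gamma}\,\|\bal\|,\qquad\|\bz\|_N\le\sqrt N\gamma\,\|\bal\| .
\]
Part a) also applies to any fine uniform grid. Using such grids in place of $x$ and passing to the limit gives $\|z\|_{L^2(D)}\le C\sqrt N\gamma\|\bal\|$. Since $\sqrt N\|\bal\|\le\kappa\|\y\|_N$, Lemmas~\ref{l:id} and~\ref{l:reg}\,b) give the first upper bound in \eqref{r1}, in both norms.

If $\kappa\le F^{2s}$, then $L_x\le CF^{d/2}$. By \eqref{id}, $\tilde\mu(x)-\mu(x)$ is then a linear functional of $\bal$ of norm at most
\[
\sqrt N\bigl(\sqrt{\eta\gamma}+\gamma L_x\bigr)\le C\sqrt N\,F^{-2\nu-d/2}.
\]
This proves the second upper bound in \eqref{r1}. Since $\E[\bal\bal\tran]\preceq\sigma^{-2}I$ in the GP model, it also proves the upper bound in \eqref{r2} at every $x$, and so in both norms.

If $\kappa>F^{2s}$, the minimum in \eqref{r2} is $F^{-\nu}$, and the bound in both norms is \eqref{kerQ}. At an interior point we use \eqref{kerx}. Proposition~\ref{p:L}\,ii) with Lebesgue measure gives $L_x^2\le CM\operatorname{dist}(x,\partial D)^{-d}$, and $M\le(3F/h)^d$.

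We turn to the lower bounds, where in all cases $\kappa\le e^F$ if $F_0$ is large. Let $n:=\lceil e^2\pi dF\rceil$. Let $\Pi$ project $\C^N$ onto the orthogonal complement of the value vectors of polynomials of degree less than $n$. Its kernel has dimension at most $n^d$. Taylor expansion about the center of $D$ approximates each exponential in \eqref{basis} by such a polynomial, with error at most $(\pi dF)^n/n!\le e^{-n}$. Hence $\|\Pi\Phi\|_{\mathrm F}^2\le2Ne^{-2n}$, and \eqref{svd} and \eqref{H} give
\begin{equation}\label{small}
\|\Pi\tilde H\|_{\mathrm F}\le\sqrt\kappa\,e^{-n}\le e^{-F}.
\end{equation}

Put $\vartheta:=\kappa F^{-2s}$ and $Y:=(K/N+\kappa^{-1}I)^{1/2}$, so that $\|Y\|\le\sqrt2$. By Lemma~\ref{l:reg}\,c) with $p=2n$, at least $2n^d$ eigenvalues $\lambda$ of $K/N$ are at least $cF^{-2s}$. The corresponding eigenvalues of $H$ and $HY$ are
\[
\frac\lambda{\lambda+\kappa^{-1}}\ge c\min(1,\vartheta),\qquad
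\frac\lambda{(\lambda+\kappa^{-1})^{1/2}}\ge cF^{-s}\min(1,\sqrt\vartheta).
\]
Multiplying by $\Pi$ changes a matrix by one of rank at most $n^d$. So $\Pi H$ and $\Pi HY$ each have $n^d$ singular values of at least these sizes. With \eqref{small} we get
\begin{align*}
\|H-\tilde H\|&\ge c\min(1,\vartheta)-e^{-F},\\
\|H-\tilde H\|_{\mathrm F}&\ge cF^{d/2}\min(1,\vartheta)-e^{-F},\\
\|(H-\tilde H)Y\|_{\mathrm F}&\ge cF^{-\nu}\min(1,\sqrt\vartheta)-\sqrt2\,e^{-F}.
\end{align*}
Since $\vartheta\ge F^{-2s}$, the exponential terms are absorbed when $F_0$ is large. The first line is the first lower bound in \eqref{r1}. The real matrix $H-\tilde H$ has a row of norm at least $\|H-\tilde H\|_{\mathrm F}/\sqrt N$, and taking $\y$ parallel to that row gives the second. The left side of the third line equals the left side of \eqref{r2}.

For iii), let $\Pi$ instead project onto the orthogonal complement of the range of the given matrix. Then \eqref{small} holds trivially, and the rest is unchanged.
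\end{proof}

Since $\eps\le CF^{-2\nu}$, the error in \eqref{r2} is at least $c\sqrt\eps$ when $F^{2s}\le\kappa\le e^F$. So the power of $\eps$ in Theorem~\ref{t:main} is optimal for EFGP itself. With $1/h$ of order $\log F$, EFGP uses $M=\bigO((F\log F)^d)$ modes. By iii), this is within a factor $\bigO(\log^dF)$ of the rank that any linear method needs for the same order of error. In the maximum norm, \eqref{old} gives the order $\kappa^2F^{-2\nu}$, which exceeds the true order in \eqref{r1} by the factor $\kappa F^{d/2}$.

\section{Conclusions and generalizations}\label{s:conc}

For arbitrary data and points, the posterior mean error has the orders given in Theorem~\ref{t:worst}, and its growth with $N/\sigma^2$ cannot be avoided. For data consistent with the prior, neither the kernel approximation nor the early stopping of CG produces an error that grows with $N$. This agrees with the behavior reported in \cite{efgp} for up to $10^9$ points. Theorems~\ref{t:worst} and~\ref{t:main} do not need Fourier features, apart from the statements naming EFGP, so they also apply to inducing point, interpolation and random feature kernels.

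Several questions remain. We have not shown that the term $\sqrt\tau$ is optimal, and Lemma~\ref{l:cg} covers only unpreconditioned CG in exact arithmetic. The factor $L$ depends on $\sigma$ for general distributions, although Lemma~\ref{l:reg} removes this dependence for Mat\'ern kernels and regular points. Finally, when $\kappa>F^{2s}$, our pointwise Mat\'ern bound deteriorates near $\partial D$, and we do not know whether the error does too.

\end{document}
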